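# How good is the cut-off? A sharp finite-sample bound on the frequentist lfdr at the margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bayes two-groups model, the support line (SL) procedure exactly controls the expected local false discovery rate (lfdr) at its rejection threshold. When the hypotheses are fixed, the lfdr has a frequentist counterpart (Xiang, Soloff and Fithian, 2022), but the known guarantees for its value at the SL threshold are large-sample results. We determine the worst case in finite samples. For independent $p$-values with uniform nulls and non-increasing densities, SL can exceed its nominal level, and the largest possible inflation factor is exactly $3/2$. Running SL at two thirds of the target level therefore controls the frequentist lfdr in finite samples, with no smoothness assumptions. In regular problems the excess is $O(1/m)$, where $m$ is the number of tests. If only the average density is monotone, the factor is below $3$. With no shape constraint, its supremum is $m$.

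## 1 Introduction

Imagine that a meta-analyst gathers $m$ $p$-values from some literature, runs a multiple testing procedure, and recommends its rejection threshold as the field's new standard of significance. Later, a fresh study only just meets that standard. How likely is it to be a false discovery?

Xiang, Soloff and Fithian (2022), hereafter XSF, make a recommendation of this kind for nudge experiments, and their framework makes the question precise. The hypotheses $H_1,\dots,H_m\in\{0,1\}$ are fixed, and the $p$-values $p_i\sim f^{(i)}$ are independent and uniform when $H_i=0$. Writing $\bar\pi_0=m_0/m$ for the proportion of nulls, the frequentist lfdr is

$$
\operatorname{lfdr}(t)=\frac{\bar\pi_0}{\bar f(t)},\qquad \bar f:=\frac1m\sum_{i=1}^m f^{(i)} .
$$

It is the chance that a $p$-value found at $t$ belongs to a null, and it parallels the Bayesian lfdr of Efron et al. (2001). The SL procedure of Soloff et al. (2024), run at level $\alpha\in(0,1]$, rejects the $p$-values up to

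$$
\hat\tau_\alpha:=p_{(R)},\qquad R:=\operatorname*{argmax}_{k=0,\dots,m}\Big\{\frac{\alpha k}{m}-p_{(k)}\Big\},\qquad p_{(0)}:=0 .
$$

If the $m$ studies are independently repeated, a new $p$-value landing at the old threshold is null with probability $\operatorname{lfdr}(\hat\tau_\alpha)$. Our question concerns the expectation of this quantity.

The exact guarantee in XSF concerns a different quantity. Assume that

$$
f^{(i)}\text{ is non-increasing for every } i. \tag{MA}
$$

Their Theorem 2.3 then shows that the recognizable false discovery rate (RFDR) of SL equals $\bar\pi_0\alpha$. Under (MA), the RFDR is the probability that the last rejection *in the original sample* is null. In the two-groups model the two quantities coincide (Soloff et al., 2024, Theorem 1). With fixed effects they need not, because the other $p$-values, which determine the threshold, also carry information about which study sits there.

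For $\operatorname{lfdr}(\hat\tau_\alpha)$ itself, Theorem 2.4 of XSF gives a high-probability bound with error of order $m^{-1/3}\log m$, assuming that $\bar f'$ is bounded away from zero and infinity near the population threshold (see also Xiang et al., 2025). Zhu et al. (2026) prove asymptotic control for density-compound $p$-values under weak dependence, and Mostow and Xiang (2026) examine the quantity by simulation. The finite-sample guarantees in these papers concern the null status of the last rejection. We know of no earlier work on whether SL controls the expected frequentist lfdr in finite samples.

### 1.1 Example: one null and one signal

Let $m=2$ and $c=\alpha/2$. Take $p_1\sim\text{Uniform}(0,c)$ to be non-null and $p_2$ to be null. SL always rejects $H_1$. Its last rejection is null exactly when $p_1<p_2<p_1+c$, so the RFDR is $c=\bar\pi_0\alpha$.

The lfdr equals $c/(1+c)$ below $c$ and $1$ above $c$. The threshold exceeds $c$ when $c<p_2<p_1+c$, which has probability $c/2$. Hence

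$$
\mathbb E\operatorname{lfdr}(\hat\tau_\alpha)=\frac c2+\Big(1-\frac c2\Big)\frac{c}{1+c}=\frac{3}{2+\alpha}\,\bar\pi_0\alpha .
$$

For small $\alpha$, one signal inflates the error by almost one half. One might expect many signals of different strengths to compound this effect. Our main result is that no configuration satisfying (MA) inflates it by more than one half.

### 1.2 Outline of the paper

Section 2 states the sharp bound. Section 2.1 shows when the excess is negligible, and Section 2.2 weakens (MA). Section 3 is a discussion, and Appendix A contains the proofs.

## 2 The max-lfdr under fixed effects

Throughout, the $p$-values are independent with densities, and the nulls are uniform. We assume $m_0\ge1$, since otherwise the lfdr vanishes. Define the *inflation factor*

$$
\Phi:=\frac{\mathbb E\big[\operatorname{lfdr}(\hat\tau_\alpha)\,1\{R>0\}\big]}{\bar\pi_0\alpha}.
$$

When $\bar f$ is non-increasing, the numerator is the expected largest lfdr among the rejections. This is the max-lfdr criterion of Soloff et al. (2024), applied to the frequentist lfdr. Under (MA), $\Phi$ is the ratio of the max-lfdr of SL to its RFDR.

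**Theorem 2.1.** *Under* (MA), *for every $m$ and every $\alpha\in(0,1]$,*

$$
\Phi\le 1+\tfrac12\,\mathbb P(R>0)\le\tfrac32 .
$$

*If $m\ge2$, $p_1\sim\mathrm{Uniform}(0,\alpha/m)$ and all other hypotheses are null, then*

$$
\Phi=\frac{3m+(m-2)\alpha}{2m+2(m-1)\alpha}. \tag{1}
$$

*In particular, for each $m\geq2$, the supremum of $\Phi$ over all levels and all configurations satisfying* (MA) *is $3/2$.*

The ratio (1) exceeds one for every $\alpha<1$, and the failure persists in large problems. At $\alpha=0.1$, the max-lfdr in this example tends to about $0.141$ as $m\to\infty$.

By the theorem, SL run at level $2\alpha/3$ has max-lfdr at most $\bar\pi_0\alpha$. No constant larger than $2/3$ would do, even for the weaker target $\alpha$: take $m$ large and $\alpha$ small in (1).

The proof builds on the fact that, with the other $p$-values held fixed, the values of $p_j$ that make it the last rejection form a set of length $\alpha/m$ (Soloff et al., 2024, Lemma 2). For the RFDR, only the length of this set matters. For the lfdr, its location matters too. We track how the set moves when one $p$-value is added, and bound the movements for all hypotheses jointly.

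### 2.1 When the excess is small

In the extremal example, a single study supplies most of the density at the threshold. The largest share supplied by one study is

$$
\omega(t):=\max_{i}\frac{f^{(i)}(t)}{m\bar f(t)}.
$$

The next result shows that substantial inflation requires this share to be large.

**Theorem 2.2.** *Under* (MA),

$$
\Phi\le 1+\mathbb E\big[\omega(\hat\tau_\alpha)\,1\{R>0\}\big].
$$

*In particular, if every density that occurs among $f^{(1)},\dots,f^{(m)}$ occurs at least $n$ times, then $\Phi\le1+1/n$. There are such configurations with $\Phi$ arbitrarily close to $1+1/(n+1)$.*

A non-increasing density is at most $1/t$ at $t$, so $\omega(t)\le1/(m_0t)$. This is the reciprocal of the expected number of nulls below $t$.

**Corollary 2.3.** *Assume* (MA), *and suppose $\bar f(t_0)\ge(1+\eta)/\alpha$ for some $t_0,\eta>0$. With $\kappa=\eta^2/(2+2\eta)$,*

$$
\Phi\le1+\frac{2}{m_0t_0}+\frac{\exp\{-\kappa\lfloor mt_0/(2\alpha)\rfloor\}}{1-e^{-\kappa}} .
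$$

For fixed $\alpha$, $t_0$ and $\eta$, the max-lfdr is therefore at most $\bar\pi_0\alpha+O(1/m)$. The excess in expectation is much smaller than the $m^{-1/3}$ scale of the high-probability bound in XSF. Here $\bar f$ may have jumps or flat stretches, and the population threshold need not be unique.

### 2.2 Weaker shape constraints

The lfdr is monotone as soon as the *average* density is. This weaker condition allows individual $p$-values to be almost deterministic, yet it still gives a universal bound.

**Theorem 2.4.** *If $\bar f$ is non-increasing, then $\Phi\le1+1.93\,\mathbb P(R>0)<3$.*

The constant $1.93$ is inherited from the bound of Barber and Samworth (2026) for the Benjamini–Hochberg (BH) procedure on compound $p$-values. Some shape constraint is necessary.

**Proposition 2.5.** *For each $m$, the supremum of $\Phi$ over all levels and all alternative densities is $m$.*

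By contrast, the last SL rejection is null with probability exactly $\bar\pi_0\alpha$ whatever the alternative densities are (Xiang et al., 2025, Theorem 5.1). Without monotonicity, that guarantee says little about how the threshold performs on new data.

## 3 Discussion

Under (MA), the question in the introduction has a sharp answer. Averaged over the data that produced it, the SL cut-off admits marginal findings that are false with probability at most $\frac32\bar\pi_0\alpha$. Any appreciable excess over $\bar\pi_0\alpha$ requires that only a few nulls be expected below the cut-off. In that regime, lowering the level by a third restores control.

Two questions remain open. When only $\bar f$ is monotone, we have placed the best constant between $1.5$ and $2.93$ but have not determined it. Also, our results are for a fixed level $\alpha$. They do not cover the Storey-adjusted procedure that XSF use for the nudge data.

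## References

Barber, R. F. and Samworth, R. J. (2026). False discovery rate control with compound p-values, arXiv:2507.21465.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence, *Random Structures & Algorithms* **13**(2): 99–124.

Efron, B., Tibshirani, R., Storey, J. D. and Tusher, V. (2001). Empirical Bayes analysis of a microarray experiment, *Journal of the American Statistical Association* **96**(456): 1151–1160.

Mostow, S. and Xiang, D. (2026). Adaptive procedures for boundary FDR control, arXiv:2603.26955.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance, *Biometrika* **73**(3): 751–754.

Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: Controlling the local false discovery rate at the margin, *The Annals of Statistics* **52**(2): 580–601.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*, Wiley.

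Xiang, D., Soloff, J. A. and Fithian, W. (2022). A frequentist perspective on the local false discovery rate, manuscript.

Xiang, D., Soloff, J. A. and Fithian, W. (2025). A frequentist local false discovery rate, arXiv:2502.16005.

Zhu, J., Barber, R. F. and Ignatiadis, N. (2026). A local false discovery rate framework for compound p-values, arXiv:2611.24555.

## A Proofs

**Notation.** Let $X_i=mp_i/\alpha$, with density $f_i$ on $(0,\infty)$. Set

$$
\lambda=\sum_i f_i,\qquad \mu_i=\lambda-f_i,\qquad w_i=f_i/\lambda,
$$

with $w_i=0$ where $\lambda=0$. Since there is a null, $\lambda\ge\alpha/m$ on $(0,m)$. Also, $\operatorname{lfdr}(\alpha x/m)=\bar\pi_0\alpha/\lambda(x)$.

For a finite configuration $y$ of labelled points in $(0,\infty)$, let

$$
D_y(t)=\#\{i:y_i\le t\}-t,\qquad t\ge0,
$$

with maximum $M(y)$ attained at $\tau(y)$. Then $\tau(X)=m\hat\tau_\alpha/\alpha$, which is less than $m$. We ignore ties, since they occur only on null sets. Write $y+x$ for $y$ with the point $x$ added. A point put in place of $X_j$ carries the label $j$.

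For $z\ge0$, let $s_z(y)$ be the last time at which $D_y$ equals $M(y)-z$. The path $D_y$ has slope $-1$ and jumps only upward. Hence $z\mapsto s_z(y)$ is an increasing, measure-preserving bijection from $[0,\infty)$ onto

$$
S(y):=\{t: D_y(v)<D_y(t)\text{ for all }v>t\},
$$

with $s_0(y)=\tau(y)$ and $s_z(y)\ge z$. This parametrization is the classical device behind ballot theorems (Takács, 1967), and it also underlies the telescoping argument in the appendix of XSF.

With $Z\sim\text{Uniform}(0,1)$ independent of the data, define

$$
A(y)=\{s_z(y):0<z<1\},\qquad U=U(y)=s_Z(y),\qquad V=V(y)=s_{Z+1}(y).
$$

Thus $A(y)$ has length one, and $U$ is uniform on it. Split the interval $(U,V)$ into $K=(U,V)\cap S(y)$, which has length one, and the *gaps* $G=(U,V)\setminus S(y)$.

When $y=X_{-j}$, we write $U_j,V_j,K_j,G_j$. Since $D_y(t)\le m-1-t$, we have $U_j<m$ and $V_j<m+1$. The lemmas used below are in Section A.1.

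**A leave-one-out formula.** By Lemma A.1(a), for any function $\psi\ge0$,

$$
\mathbb E\big[\psi(X);\,\tau(X)=X_j\big]=\mathbb E\big[f_j(U_j)\,\psi(X_{-j}+U_j)\big]. \tag{2}
$$

Taking $\psi=1$ and $\psi=1/\lambda(\tau)$ gives

$$
\mathbb P(R>0)=\sum_j\mathbb E f_j(U_j),\qquad \Phi=\sum_j\mathbb E\,w_j(U_j). \tag{3}
$$

Lemma A.1(b) with $x=X_j$ gives $\mathbb E\,w_j(U(X))=\mathbb E\,w_j(U_j)-\Delta_j$, where

$$
\Delta_j:=\mathbb E\Big[\big(w_j(U_j)-w_j(V_j)\big)\int_{U_j}^{V_j}f_j\Big].
$$

Because $\sum_jw_j\le1$, it follows that

$$
\Phi-1\le\sum_j\Delta_j. \tag{4}
$$

Under (MA), $\lambda$ is non-increasing, so we also have

$$
w_j(U_j)-w_j(V_j)\le\frac{f_j(U_j)-f_j(V_j)}{\lambda(U_j)} . \tag{5}
$$

**Proof of Theorem 2.1.** Define $h(y,x)=0$ if $\tau(y)=0$, and otherwise

$$
h(y,x)=\min\Big\{\frac12,\ \max_{i:\,y_i\le\tau(y)}\frac{f_i(x)}{\lambda(\tau(y))}\Big\}.
$$

Fix $j$, let $y=X_{-j}$, and drop the subscript $j$ for the moment. Since $\tau(y+U)=U>\tau(y)$,

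$$
h(y+U,x)\ge h(y,x),\qquad h(y+U,x)\ge\min\{\tfrac12,\ f(x)/\lambda(U)\}.
$$

For $x\in G$, these inequalities and (5) give

$$
\begin{aligned}
(w(U)-w(V))f(x)&\le\big(f(U)-f(V)\big)\,h(y+U,x)+f(U)\Big(\frac{f(x)}{\lambda(U)}-\frac12\Big)_+\\
&\le f(U)\,h(y+U,x)-f(V)\,h(y,x)+\big(w(U)-\tfrac12\big)_+f(x),
\end{aligned}
$$

where the last term uses $f(x)\le f(U)$. Integrate over $G$, take expectations and sum over $j$. By Lemma A.2, the terms involving $h$ total at most $\sum_j\mathbb E\big[f_j(V_j)\int_{K_j}h(X_{-j},x)\,dx\big]$. Writing $\gamma_j=\int_{G_j}f_j$, we obtain from (4) that

$$
\Phi-1\le\sum_j\mathbb E\Big[\big(w_j(U_j)-w_j(V_j)\big)\int_{K_j}f_j+f_j(V_j)\int_{K_j}h(X_{-j},x)\,dx+\big(w_j(U_j)-\tfrac12\big)_+\gamma_j\Big].
$$

The function $h(X_{-j},\cdot)$ is non-increasing and at most $1/2$. The label $j$ does not occur in $X_{-j}$, so for $x\in A(X_{-j})$ we also have

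$$
h(X_{-j},x)\le\mu_j(x)/\lambda(x)=1-w_j(x).
$$

Lemma A.4, applied conditionally on $X_{-j}$, therefore bounds the $j$th summand by

$$
\tfrac12\,\mathbb Ef_j(U_j)+\mathbb E\Big[\rho_j(U_j)\big\{(1-\mu_j(U_j))\gamma_j-f_j(U_j)\mu_j(U_j)\big\}\Big],
$$

where $\rho_j=(w_j-\frac12)_+/f_j$. The second term is integrable because $0\le\rho_j\le1/\lambda$.

If $\mu_j(U_j)\ge1$, the expression in braces is non-positive. If $\mu_j(U_j)<1$, its conditional mean given $U_j$ is non-positive, by Lemma A.3 and the bound $\gamma_j\le f_j(U_j)|G_j|$. So the second term can be dropped, and (3) gives $\Phi-1\le\frac12\mathbb P(R>0)$.

It remains to prove (1). Let $c=\alpha/m$ and $\varepsilon=(m-1)c$. Here $X_1$ is uniform on $(0,1)$, so $R>0$ always. Moreover, $\lambda=1+\varepsilon$ on $(0,1)$ and $\lambda=\varepsilon$ on $(1,m)$.

Let $j$ be null and $t\in(0,1)$. Then $t\in A(X_{-j})$ if and only if $X_1<t$ and, for every $k\ge1$, fewer than $k$ of the other $m-2$ nulls fall in $(t,t+k]$. Simes' (1986) identity says that $n$ independent uniforms on $(0,1)$ satisfy $u_{(k)}\le kc$ for some $k$ with probability $nc$, provided $nc\le1$. Applying it after a cyclic shift gives

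$$
\mathbb P(t\in A(X_{-j}))=t\,(1-(m-2)c).
$$

Integrating over $t\in(0,1)$ shows that $g:=\mathbb P(U_j>1)=(1+(m-2)c)/2$. By (2), $\mathbb P(\tau(X)>1)=\varepsilon g$. Hence

$$
\Phi=\frac{1-\varepsilon g}{1+\varepsilon}+g=\frac{1+g}{1+\varepsilon},
$$

which is (1). It tends to $3/2$ as $\alpha\to0$. ∎

**Proof of Theorem 2.2.** Now take $h(y,x)=\max_{i\le m}f_i(x)/\lambda(\tau(y))$ when $\tau(y)>0$, and $h=0$ otherwise. Let $w^*=\max_iw_i$. For $x>U_j$,

$$
\max\{h(X_{-j},x),\ f_j(x)/\lambda(U_j)\}\le h(X_{-j}+U_j,x)\le w^*(U_j).
$$

Together with (5), this gives

$$
\Delta_j\le\mathbb E\int_{U_j}^{V_j}\big[f_j(U_j)\,h(X_{-j}+U_j,x)-f_j(V_j)\,h(X_{-j},x)\big]\,dx .
$$

Sum over $j$. Lemma A.2 leaves only the first term, integrated over $K_j$. Since $|K_j|=1$,

$$
\Phi-1\le\sum_j\mathbb E\big[f_j(U_j)w^*(U_j)\big]=\mathbb E\big[w^*(\tau(X));\,\tau(X)>0\big]
$$

by (2). This is the stated bound. If every density occurs at least $n$ times, then $w^*\le1/n$.

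For the last claim, take $n$ nulls and $n$ alternatives with $X_i\sim\text{Uniform}(0,n)$, and let $\alpha\to0$. With probability tending to one, all nulls exceed $m=2n$ and do not affect any $A(X_{-j})$.

For an alternative $j$, we then have $U_j<n$ and $w_j(U_j)\to1/n$. So the alternatives contribute $1$ to (3) in the limit.

For a null $j$, the weight $w_j$ tends to $0$ on $(0,n)$ and equals $1/n$ on $(n,m)$. By Lemma A.1(a), $\mathbb P(U_j<n)$ tends to $n$ times the probability that a given one of $n+1$ uniform points on $(0,n)$ is the maximizer. By symmetry, this limit is $n/(n+1)$. So the nulls contribute $1/(n+1)$. ∎

**Proof of Corollary 2.3.** Since $\omega(t)\le\min\{1,1/(m_0t)\}$, it suffices to bound $\mathbb P(\hat\tau_\alpha<t_0/2)$. Let $T=mt_0/\alpha$, and let $N(a,b]$ count the points of $X$ in $(a,b]$.

If $\tau=\tau(X)<T/2$, then $N(\tau,T]\le T-\tau$. Therefore $N(T-k,T]\le k$ for $k=\lfloor T-\tau\rfloor\ge\lfloor T/2\rfloor$. For fixed $k\le T$, this count is a sum of independent indicators with mean at least $(1+\eta)k$. By Chernoff's bound, it is at most $k$ with probability at most $e^{-\kappa k}$. Summing over $k\ge\lfloor T/2\rfloor$ completes the proof. ∎

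**Proof of Theorem 2.4.** For $t\in(0,m)$, let $\bar g(t)=\sum_jw_j(t)\,\mathbb P(t\in A(X_{-j}))$. By (3), $\int\bar g=\Phi$ and $\int\lambda\bar g=\mathbb P(R>0)$. With $N$ as above, define

$$
L_t=\{N(t-k,t]\ge k\text{ for all integers }1\le k\le t\},\qquad B_t=\{N(t,t+k]\ge k\text{ for some }1\le k\le m\}.
$$

Up to null sets, $\{t\in A(X)\}=L_t\setminus B_t$. Adding a point preserves the inequalities defining $L_t$, so $t\in A(X_{-j})$ implies $L_t$. Hence $\bar g(t)\le\mathbb P(L_t)$.

The cell counts of independent points are negatively associated, even when the points are not identically distributed (Dubhashi and Ranjan, 1998). The events $L_t$ and $B_t$ are increasing in the counts of disjoint families of cells, so $\mathbb P(L_t\cap B_t)\le\mathbb P(L_t)\,\mathbb P(B_t)$.

Theorem 1 of Barber and Samworth (2026), applied with all hypotheses null, gives the following. If $q_1,\dots,q_m\in[0,1]$ are independent and $\sum_i\mathbb P(q_i\le u)\le mu$ for all $u\in[0,1]$, then BH at level $a$ makes a rejection with probability at most $1.93a$.

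Take $q_i=\min\{1,\lambda(t)(X_i-t)/m\}$ if $X_i>t$, and $q_i=1$ otherwise. The condition holds because $\lambda$ is non-increasing. When $\lambda(t)<1$, BH at level $\lambda(t)$ makes a rejection exactly on $B_t$. So $\mathbb P(B_t)\le1.93\lambda(t)$, a bound that is trivial when $\lambda(t)\ge1$. It follows that

$$
\mathbb P(t\in A(X))\ge\big(1-1.93\lambda(t)\big)_+\,\mathbb P(L_t)\ge\big(1-1.93\lambda(t)\big)\,\bar g(t).
$$

Integrating over $(0,m)$ and using $|A(X)|=1$ gives the result. ∎

**Proof of Proposition 2.5.** By (3), $\Phi\le m$. For the lower bound, let $H_m$ be the only null and fix $0<\delta<1/m$. For $i<m$, let $X_i$ be uniform on $(i-1,i)$ with probability $\delta$, and otherwise uniform on the short interval $(i-(i+1)\delta,\ i-i\delta)$.

Suppose that every alternative lies in its short interval and that $X_m>m$. This has probability $(1-\delta)^{m-1}(1-\alpha)$. For $y=X_{-j}$ we then have $M(y)\le m\delta$, and $D_y<m\delta-1$ at every point of $y$ beyond $j$. On $(j-1,\,j-m\delta)$ we have $D_y(t)=j-1-t>m\delta-1$, so this interval lies in $A(y)$. On the same interval, $w_j\ge\delta/(\delta+\alpha/m)$. Hence

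$$
\Phi\ge m(1-m\delta)(1-\delta)^{m-1}(1-\alpha)\,\frac{\delta}{\delta+\alpha/m}.
$$

Let $\alpha\to0$ and then $\delta\to0$. ∎

### A.1 Technical lemmas

Part (a) of the first lemma identifies the set whose length is computed in Lemma 2 of Soloff et al. (2024).

**Lemma A.1.** *Fix $y$. The following hold for almost every $x>0$.*

*(a) $\tau(y+x)=x$ if and only if $x\in A(y)$.*

*(b) $U(y+x)$ has the law of the variable that equals $V$ if $U<x<V$, and $U$ otherwise.*

*(c) Almost surely, $\tau(y+U)=U$ and $\tau(y+V)=\tau(y)$. On the event $x\in G$, also $\tau(y+U+x)>x$.*

*Proof.* We have $D_{y+x}=D_y+1_{[x,\infty)}$. So $x$ is the maximizer exactly when $x\in S(y)$ and $D_y(x)>M(y)-1$. This proves (a).

For (b), let $\theta$ be uniform on $(0,1)$. For any configuration, the highest level in $\theta+\mathbb Z$ attained by its path lies a uniform distance below the maximum. We may therefore realize both $U(y)$ and $U(y+x)$ as last passage times at these highest levels, using the same $\theta$.

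Let $l$ be this level for $y$. Then $U$ and $V$ are the last passages of $D_y$ at $l$ and $l-1$. If $x<U$, the highest level for $y+x$ is $l+1$, and it is last passed at $U$. If $x>U$, then $D_{y+x}<l+1$ everywhere, because $D_y<l$ after $U$. In that case the level $l$ is last passed at $V$ if $x<V$, and at $U$ if $x>V$.

For (c), the first claim follows from (a). The second holds because $D_y+1<M(y)$ on $[V,\infty)$. Finally, let $x\in G$. Before $x$, the path of $y+U+x$ is at most $D_y(U)+1$. From $x$ onward it equals $D_y+2$, which exceeds $D_y(U)+1$ just before $V$. So the maximizer lies in $[x,\infty)$, and it is not $x$ because $x\notin S(y)$. ∎

**Lemma A.2.** *Suppose $h(y,x)\ge0$ depends on $y$ only through $\tau(y)$ and the labelled points in $[0,\tau(y)]$. Then*

$$
\sum_j\mathbb E\Big[f_j(U_j)\int_{G_j}h(X_{-j}+U_j,x)\,dx\Big]\le\sum_j\mathbb E\Big[f_j(V_j)\int_{U_j}^{V_j}h(X_{-j},x)\,dx\Big].
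$$

*Proof.* Fix $x$ and let $F=\{\tau(X)<x<\tau(X+x)\}$. We decompose $\mathbb E[h(X,x);F]$ in two ways.

First, decompose by the label of the old maximizer. By (2) and Lemma A.1(c),

$$
\mathbb E[h(X,x);F]\ge\sum_j\mathbb E\big[f_j(U_j)\,h(X_{-j}+U_j,x);\ x\in G_j\big].
$$

Second, decompose by the label of the new maximizer. On $F$, we have $\tau(X+x)=X_j$ for exactly one $j$. By Lemma A.1(a), this equality means $X_j\in A(X_{-j}+x)$. By Lemma A.1(b), integrating $X_j$ over this set amounts to setting $X_j=V_j$ when $U_j<x<V_j$ and $X_j=U_j$ otherwise, with weight $f_j(X_j)$.

If $X_j=U_j$, then $\tau(X)=U_j=\tau(X+x)$, and $F$ fails. If $X_j=V_j$, then $\tau(X)=\tau(X_{-j})<x<V_j$. In that case $F$ holds and $h(X,x)=h(X_{-j},x)$. Therefore

$$
\mathbb E[h(X,x);F]=\sum_j\mathbb E\big[f_j(V_j)\,h(X_{-j},x);\ U_j<x<V_j\big].
$$

Integrating over $x$ completes the proof. ∎

In both applications of this lemma the right side is finite, since $h\le1$ on the range of integration and $f_j(V_j)(V_j-U_j)\le1$ under (MA).

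**Lemma A.3.** *Under* (MA), *almost surely*

$$
\big(1-\mu_j(U_j)\big)\,\mathbb E\big[\,|G_j|\ \big|\ U_j\big]\le\mu_j(U_j).
$$

*Proof.* Let $y=X_{-j}$, and fix $s>0$ with $\mu_j(s)<1$. Let $y^\circ$ consist of the points $y_i-s$ with $y_i>s$, and define

$$
L=\{D_y(v)<D_y(s)+1\text{ for all }v\le s\}.
$$

The event $L$ depends only on the points in $(0,s]$, and it is preserved when a point is added. Up to null sets, $\{s\in A(y)\}=L\cap\{\tau(y^\circ)=0\}$. On this event, $U_j=s$ gives $|G_j|=s_1(y^\circ)-1$. Put

$$
a=\mathbb P(s\in A(y)),\qquad d=\mathbb P(L,\ \tau(y^\circ)>0),
$$

so that $\mathbb P(L)=a+d$.

Suppose $L$ holds and $\tau(y^\circ)=y_i-s$. Then $L$ also holds for $y_{-i}$, and by Lemma A.1(a), $y_i$ lies in a subset of $(s,\infty)$ of length one determined by $y_{-i}$. The probability of this is at most $f_i(s)\,\mathbb P(L)$. Summing over $i\ne j$ gives

$$
d\le\mu_j(s)(a+d). \tag{6}
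$$

Next, condition on the labelled points in $(0,s]$, and write $\mathbb P^\circ$ and $\mathbb E^\circ$ for the conditional law and expectation. The points of $y^\circ$ are then independent, with non-increasing densities $f_i^\circ$. By Lemma A.1(b), adding a point makes $U$ stochastically larger. Using Lemma A.1(a) as in (3),

$$
\begin{aligned}
\mathbb P^\circ(\tau(y^\circ+x)>0)&=\mathbb P^\circ(x\in A(y^\circ))+\sum_i\mathbb E^\circ f_i^\circ\big(U(y^\circ_{-i}+x)\big)\\
&\le\mathbb P^\circ(x\in A(y^\circ))+\sum_i\mathbb E^\circ f_i^\circ\big(U(y^\circ_{-i})\big)\\
&=\mathbb P^\circ(x\in A(y^\circ))+\mathbb P^\circ(\tau(y^\circ)>0).
\end{aligned}
$$

A positive maximizer stays positive when $x$ is added. If $\tau(y^\circ)=0$, then $\tau(y^\circ+x)>0$ exactly when $x<s_1(y^\circ)$. Therefore

$$
\mathbb P^\circ\big(\tau(y^\circ)=0,\ x<s_1(y^\circ)\big)\le\mathbb P^\circ(x\in A(y^\circ)).
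$$

Integrating over $x$ yields $\mathbb E^\circ[s_1(y^\circ);\tau(y^\circ)=0]\le1$. Multiply by $1_L$, take expectations and subtract $a$. With (6), this gives

$$
\mathbb E\big[s_1(y^\circ)-1;\ s\in A(y)\big]\le d\le\frac{\mu_j(s)}{1-\mu_j(s)}\,a .
$$

Since $a$ is the density of $U_j$ at $s$, the claim follows where $\mu_j(U_j)<1$. Where $\mu_j(U_j)\ge1$ it is trivial. ∎

The last lemma is the source of the constant $1/2$. Its only randomness comes from $Z$.

**Lemma A.4.** *Fix $y$. Let $f\le\lambda$ be non-increasing functions on $(0,\infty)$, with $f$ a probability density and $\lambda>0$ on $A(y)$. Put*

$$
\mu=\lambda-f,\qquad w=f/\lambda,\qquad \rho=(w-\tfrac12)_+/f,\qquad \gamma=\int_Gf,
$$

*with $0/0=0$. Let $h\ge0$ be non-increasing, with $h\le\min\{\frac12,1-w\}$ on $A(y)$. Then*

$$
\begin{aligned}
&\mathbb E\Big[(w(U)-w(V))\int_Kf+f(V)\int_Kh+\big(w(U)-\tfrac12\big)_+\gamma\Big]\\
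&\qquad\le\mathbb E\Big[\tfrac12f(U)+\rho(U)\big\{(1-\mu(U))\gamma-f(U)\mu(U)\big\}\Big].
\end{aligned}
$$

*Proof.* In this proof, write $f_z=f(s_z(y))$, and likewise for the other functions. Let $\gamma_z$ be the value of $\gamma$ when $Z=z$, and set

$$
\beta=\int_1^2f_b\,db,\qquad e_z=\int_z^1(f_z-f_b)\,db\quad(0<z<1).
$$

The first term on the left equals $\int_0^1(w_z-w_{z+1})\int_z^{z+1}f_b\,db\,dz$, which we rewrite as

$$
\iint_{0<a<1,\ a<b<a+1}w_af_b\ -\iint_{1<b<2,\ b-1<a<b}w_bf_a .
$$

The two regions share the part $a<1<b<a+1$. There $w_af_b\le w_bf_a$, because $\lambda$ is non-increasing. So the first term is at most

$$
\iint_{0<a<b<1}\frac{f_af_b}{\lambda_a}\ -\iint_{1<a<b<2}w_bf_a . \tag{7}
$$

In the first integral of (7), use $2f_af_b=f_a^2+f_b^2-(f_a-f_b)^2$. We have $f_b^2/\lambda_a\le f_b^2/\lambda_b$, and $\int_a^1(f_a-f_b)^2\,db\ge e_a^2$ by Cauchy–Schwarz. This integral is therefore at most $\int_0^1(f_z^2-e_z^2)/(2\lambda_z)\,dz$. The second integral of (7) is at least $\beta^2/(2\lambda_z)$ for every $z\in(0,1)$.

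Because $h$ is non-increasing, the second term on the left of the lemma is at most $\beta\int_0^1h_z\,dz$. Altogether, the left side is at most $\int_0^1Q_z\,dz$, where

$$
Q_z=\frac{f_z^2-e_z^2-\beta^2}{2\lambda_z}+\beta\min\{\tfrac12,1-w_z\}+\big(w_z-\tfrac12\big)_+\gamma_z .
$$

We bound $Q_z$ for each $z\in(0,1)$, dropping the subscript.

*Case $w\le\frac12$.* Here $\beta\le f\le\lambda/2$, so

$$
Q\le(f-\beta)\,\frac{f+\beta}{2\lambda}+\frac\beta2\le\frac f2 .
$$

Since $\rho=0$, this is the required bound.

*Case $w>\frac12$.* Here $1-w=\mu/\lambda$ and $w-\frac12=(f-\mu)/(2\lambda)$. Expanding gives

$$
2\lambda\big(Q-\tfrac f2\big)=(f-\mu)(\gamma-\mu)-e^2-(\mu-\beta)^2 . \tag{8}
$$

The sets $(0,s_z)$, $\{s_b:z<b<2\}$ and $G$ are disjoint. The density gives them mass at least $zf$, exactly $(1-z)f-e+\beta$, and exactly $\gamma$, respectively. Hence $f-e+\beta+\gamma\le1$, or equivalently

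$$
e+(\mu-\beta)\ge\lambda-1+\gamma .
$$

If $\lambda>1$, this gives $e^2+(\mu-\beta)^2\ge\frac12(\lambda-1+\gamma)^2\ge(\lambda-1)\gamma$. So for every value of $\lambda$,

$$
e^2+(\mu-\beta)^2\ge(\lambda-1)_+\gamma . \tag{9}
$$

Finally, $f\cdot(\gamma-\mu)=(1-\mu)\gamma-f\mu+(\lambda-1)\gamma$ and $0<(f-\mu)/f\le1$. Therefore

$$
(f-\mu)(\gamma-\mu)\le\frac{f-\mu}{f}\big\{(1-\mu)\gamma-f\mu\big\}+(\lambda-1)_+\gamma .
$$

Combining this with (8) and (9), and using $\rho=(f-\mu)/(2\lambda f)$, we obtain

$$
Q\le\tfrac12f+\rho\big\{(1-\mu)\gamma-f\mu\big\}.
$$

Integrating over $z$ completes the proof. ∎
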